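# The Best Expert Versus the Forgetful Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online prediction of $\ell$ bits when the advice of $n$ experts is known in advance, but the predictor can keep only $m$ bits about past outcomes. When $\ln n=o(\ell)$, $\ln\ell=o(\ln n)$ and $\ell^c(\ln n)^{1-c}\le m\le\ell$ for a fixed $c\in(0,1)$, we determine the minimax gap between a randomized predictor and the best expert up to a factor $1+o(1)$. If also $m=o(\ell)$, it is $(1+o(1))\frac{\ell}{2}\sqrt{(\log_2 n)/m}$. For deterministic predictors we determine the gap up to a constant factor for every $\ell\ge m$, provided that $\log_2 n\le m\le n/C$ for an absolute constant $C$.

**Key words.** Online prediction, expert advice, static experts, bounded memory.

## 1 Introduction

In *online prediction using expert advice*, a predictor guesses the terms of a sequence $\sigma\in\{-1,1\}^\ell$ one at a time, and is shown each term after guessing it. Its guess $\tau_t\in[-1,1]$ costs $\frac12|\tau_t-\sigma_t|=\frac12(1-\tau_t\sigma_t)$. It is compared with $n$ experts, whose advice is a list $\Gamma=(\gamma_1,\dots,\gamma_n)$ of sequences in $\{-1,1\}^\ell$. The *gap* between its loss and that of the best expert is

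$$\frac12\max_i\,\langle\gamma_i-\tau,\sigma\rangle .$$

Chen and Ding [5] study a predictor that is given $\ell$ and all of $\Gamma$ before the first round. They show that its worst gap is at least

$$G(n,\ell)=\frac{\ell}{2}-E\min\{S_1,\dots,S_n\},$$

where the $S_i$ are independent $\mathrm{Bin}(\ell,\frac12)$ variables. They estimate this function for finite $n$ and $\ell$, sharpening a limit theorem of [3]; see also [12]. The upper bound $\sqrt{(\ell/2)\ln n}$ holds even without advance knowledge [4].

The only thing this predictor learns during the game is $\sigma$, so the only thing it has to remember is $\sigma$. We ask how the gap grows when it cannot remember all of it.

**Assumption 1.1** *The predictor has a state $s_t$, taken from a set of size $2^m$. The guess $\tau_t$ is a function of $\Gamma$, $t$ and $s_{t-1}$. The state $s_t$ is drawn from a distribution determined by $\Gamma$, $t$, $s_{t-1}$ and $\sigma_t$. The initial state may be random, and $\sigma$ is fixed before the game.*

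Let $V(n,\ell,m)$ be the maximum over $\Gamma$ of the infimum, over such strategies, of the largest expected gap on any $\sigma$. Let $V_{\det}(n,\ell,m)$ be the same quantity for deterministic strategies.

Memory bounds for the experts problem have been studied in [18, 14, 13]. In those papers each round delivers $n$ new losses, which are gone unless they are stored. The optimal gap is then $\sqrt{n\ell/m}$ up to logarithmic factors [18, 13], a bound that says nothing when $\ell\le n/m$. Their lower bounds do not apply under Assumption 1.1, where the advice is free and a round delivers a single bit. Meron and Feder [8] study finite-state predictors against small fixed classes of experts.

The closest work is that of Schneider and Vodrahalli [17]. They show that a predictor that sees only the last $m$ rounds has a gap of order $\ell\sqrt{(\ln n)/m}$. The upper bound comes from restarting every $m$ rounds, and in our setting it reads

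$$V\le V_{\det}\le\lceil \ell/m\rceil\sqrt{(m/2)\ln n}. \tag{1.1}$$

Their lower bound does not cover a predictor that chooses what to store. We know of no earlier lower bound on $V$ better than that for unlimited memory.

Our main result determines $V$ in the following range, in which there are many more experts than rounds.

**Assumption 1.2** *The parameters tend to infinity in such a way that $\ln n=o(\ell)$, $\ln \ell=o(\ln n)$, and $\ell^c(\ln n)^{1-c}\le m\le\ell$ for a fixed $c\in(0,1)$.*

Let $I(x)=\frac{1+x}{2}\ln(1+x)+\frac{1-x}{2}\ln(1-x)$. For $1\le m\le\ell$, define $\rho\in(0,1]$ by

$$\ell\, I(\rho)=m\ln 2. \tag{1.2}$$

**Theorem 1.1** *Under Assumptions 1.1 and 1.2,*

$$V(n,\ell,m)=(1+o(1))\,\frac1\rho\sqrt{\frac{\ell\ln n}{2}}.$$

The answer can be written entirely in terms of the function of Chen and Ding, evaluated at the number of experts and at the number of states.

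**Corollary 1.1** *Under Assumptions 1.1 and 1.2,*

$$V(n,\ell,m)=(1+o(1))\,\frac{\ell}{2}\cdot\frac{G(n,\ell)}{G(2^m,\ell)}.$$

*If in addition $m=o(\ell)$, then $V(n,\ell,m)=(1+o(1))\frac{\ell}{2}\sqrt{(\log_2 n)/m}$.*

**Proof.** The second statement follows from $I(x)\sim x^2/2$ as $x\to0$. For the first, it suffices to show that $G(k,\ell)\sim r\ell/2$ whenever $\ell I(r)=\ln k$ and $\ln\ell=o(\ln k)$, and to apply this to $k=n$ and $k=2^m$.

The number $2G(k,\ell)$ is the expected maximum of $k$ independent sums of $\ell$ random signs. It is at most $\inf_{\lambda>0}(\ln k+\ell\ln\cosh\lambda)/\lambda=r\ell$. Now fix $\delta\in(0,1/2)$. Since $r\ell\to\infty$, such a sum has a possible value between $(1-2\delta)r\ell$ and $(1-\delta)r\ell$. By (2.2) below, this value has probability at least $k^{\delta-1}/(\ell+1)$. All $k$ sums therefore miss it with probability $o(1/\ell)$, and so $2G(k,\ell)\ge(1-2\delta-o(1))r\ell$. ∎

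**Further remarks on Theorem 1.1.**

(a) In this range, the gap for unlimited memory is attained asymptotically only when $m\sim\ell$. Taking $m=\ell/2$ multiplies it by about $1.28$, whereas restarting multiplies it by $\sqrt2$. For $m=o(\ell)$, the bound (1.1) is too large by the factor $\sqrt{2\ln2}\approx1.18$.

(b) The formula has a simple explanation. In $m$ bits one can store a noisy copy of $\sigma$ with correlation $\rho$. An expert having correlation $\theta$ with $\sigma$ has correlation $\theta\rho$ with this copy, and stands out among $n$ experts only if $\theta\rho>\sqrt{(2\ln n)/\ell}$. For summaries of $\sigma$ chosen without regard to $\Gamma$, the optimality of noisy copies is familiar from Mrs. Gerber's lemma [20].

(c) The difficulty is that our predictor can tailor its summary to $\Gamma$. If it saw all of $\sigma$ before compressing, it could store the name of the best expert in $\log_2n$ bits. It has far more than $n$ states, so a union bound over strategies fails. The advice is also not fresh randomness, as the examples are in memory lower bounds for learning [16]. We show instead that the posterior distributions of all strategies lie near one small convex set.

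(d) The proof also shows that a noisy word of a suitable code of size $n$ looks uniform to every one-pass $m$-bit algorithm that knows the code, below the threshold in (b); see (4.7). Noise is known to help in fooling branching programs [6]. Here we obtain the leading constant.

Theorem 1.1 cannot hold for all $\ell$, since the algorithm of [13] does better when, for example, $\ell=n^2$ and $m=\sqrt n$. For deterministic strategies, which are the ones considered in [5], no upper limit on $\ell$ is needed to find the order of the gap.

**Theorem 1.2** *There is an absolute constant $C$ such that, under Assumption 1.1, if $n\ge2$ and $\log_2n\le m\le\min\{\ell,n/C\}$, then $V_{\det}(n,\ell,m)$ is within a factor $C$ of*

$$\sqrt{\ell\ln n}+\ell\sqrt{\frac{\ln(n/m)}{m}}.$$

**Remaining questions.** We do not know the leading constant of $V_{\det}$. Under Assumption 1.2 with $m=o(\ell)$, our results place $V_{\det}/V$ between $1$ and $\sqrt{2\ln2}+o(1)$. The leading constant of $V$ also remains open when $m$ is a constant multiple of $\ln n$, and when $\ell$ is a fixed power of $n$.

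Section 2 collects the tools. Theorem 1.2 is proved in Section 3, and Theorem 1.1 in Section 4.

## 2 Preliminaries

From the series $I(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$ we see that $I(\sqrt u)$ is convex in $u$, and that

$$x^2/2\le I(x)\le x^2\ln 2. \tag{2.1}$$

In particular, $\rho^2\ge m/\ell$. If $j=(1-x)b/2$ is an integer between $0$ and $b$, then

$$2^{-b}\binom bj\ge\frac{e^{-bI(x)}}{b+1}. \tag{2.2}$$

We write $D(P\|Q)$ for relative entropy, and we use the variational inequality

$$E_P\ln g\le D(P\|Q)+\ln E_Q\,g. \tag{2.3}$$

The concentration, symmetrization and contraction inequalities used below can be found in [2].

The *exponential weights* strategy keeps positive weights $w_i$, guesses $\tau_t=\sum_i w_i\gamma_{i,t}/\sum_i w_i$, and then multiplies $w_i$ by $e^{\eta\gamma_{i,t}\sigma_t}$. Call $w_i/\sum_jw_j$ the *share* of expert $i$. Our first lemma is a standard consequence of Hoeffding's lemma [4].

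**Lemma 2.1** *In round $t$, the logarithm of the share of expert $i$ grows by at least $\eta(\gamma_{i,t}-\tau_t)\sigma_t-\eta^2/2$. With equal initial weights and $\eta=\sqrt{(2\ln n)/\ell}$, it follows that $\langle\gamma_i-\tau,\sigma\rangle\le\sqrt{2\ell\ln n}$ for all $i$ and $\sigma$.*

Call points of $\{-1,1\}^b$ *separated* if their pairwise Hamming distances are at least $b/4$. The next lemma is a special case of Talagrand's Sudakov minoration for Bernoulli processes [19, Chapter 5].

**Lemma 2.2** *There is an absolute constant $c_0>0$ such that, if $u_1,\dots,u_k\in\{-1,1\}^b$ are separated, $\ln k\le b$, and $z$ is uniform in $\{-1,1\}^b$, then $E\max_j\langle z,u_j\rangle\ge c_0\sqrt{b\ln k}$.*

Let $\Omega=\{-1,1\}^\ell$, and let $U$ be the uniform measure on it. Densities are taken with respect to $U$ unless stated otherwise. For $x\in[-1,1]^\ell$, let $\pi_x$ be the product measure with mean $x$. Its density is $p_x(z)=\prod_t(1+x_tz_t)$.

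We identify a function $f$ on $\Omega$ with its multilinear extension $f(x)=E_{\pi_x}f$, and we put $T_af(z)=f(az)$ for $0\le a\le1$. The operator $T_a$ is self-adjoint with respect to $U$. If $\sigma$ has density $f$ and $z$ is drawn from $\pi_{a\sigma}$, then $z$ has density $T_af$.

The following is a form of reverse hypercontractivity [10]. We include a proof.

**Lemma 2.3** *If $g:\Omega\to[0,1]$ is not identically zero and $\|y\|_\infty\le1/2$, then*

$$E_{\pi_y}\ln T_{1/2}\,g\ \ge\ 11\ln E_{\pi_{y/2}}\,g .$$

**Proof.** Let $Z=E_{\pi_{y/2}}g$, and let $\nu$ have density $g/Z$ with respect to $\pi_{y/2}$. Draw $z'$ from $\pi_y$, and generate $z$ one coordinate at a time as follows.

Given $z_1,\dots,z_{t-1}$, write the conditional mean of the next coordinate under $\nu$ as $y_t/2+a_t$. With probability

$$q_t=\frac{|a_t|}{1-\operatorname{sgn}(a_t)y_t/2}\le\frac43|a_t|,$$

set $z_t=\operatorname{sgn}(a_t)$. Otherwise draw $z_t$ with mean $z'_t/2$. Since $z'_t$ is independent of $z_1,\dots,z_{t-1}$, the law of $z$ is $\nu$.

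Given $z'$ and the past, the law of $z_t$ has $\chi^2$-divergence at most $3q_t^2\le\frac{16}3a_t^2$ from the law with mean $z_t'/2$. Pinsker's inequality gives $D(\nu\|\pi_{y/2})\ge\frac12E\sum_ta_t^2$. By the chain rule,

$$E\,D\big(\mathrm{law}(z\mid z')\,\big\|\,\pi_{z'/2}\big)\le11\,D(\nu\|\pi_{y/2})=11\,(E_\nu\ln g-\ln Z).$$

Now apply (2.3) for each $z'$ and average. This gives $E\ln T_{1/2}g(z')\ge-10E_\nu\ln g+11\ln Z\ge11\ln Z$. ∎

The last lemma says that adding noise to a bounded density produces a mixture of nearly product measures with short means. Its telescoping step is in the spirit of the conditioning arguments of [9, 15]. We condition on copies that would be independent if $f$ were constant, and this keeps the error proportional to $\mu$ rather than to $\ell$.

**Lemma 2.4** *Let $f\le e^\mu$ be a density, let $r\ge1$ be an integer, let $\alpha>0$, and suppose that $\beta=(r+1)\alpha\le1/2$. Then the measure with density $T_\alpha f$ is the average of a random probability measure $P$ on $\Omega$ whose mean $\alpha v$ satisfies $(1-\beta)\|v\|_\infty\le1$ and*

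*(i) $E\sum_tI((1-\beta)v_t)\le\frac{1+\beta}{1-\beta}\,\mu$;*

*(ii) $E\,D(P\|\pi_{\alpha v})\le24\alpha^2\mu/r$.*

**Proof.** Let $z^1,\dots,z^{r+1}\in\Omega$ have joint density $f(\alpha(z^1+\dots+z^{r+1}))$. This function is positive and multilinear in all the bits, so averaging out a bit replaces it by $0$. In particular, each $z^j$ has density $T_\alpha f$.

For $0\le j\le r$, put $\xi^j=\alpha(z^1+\dots+z^j)$, and let $P_j$ be the conditional law of $z^{j+1}$ given $z^1,\dots,z^j$. Its density is $f(\xi^j+\alpha z)/f(\xi^j)$. Its mean is therefore $\alpha v^j$, where $v^j=\nabla f(\xi^j)/f(\xi^j)$.

We first prove (i) for every $j$, omitting the superscript. As a function of its $t$-th argument alone, with the others fixed at $\xi$, the function $f$ is proportional to $1+y_tu$ for some $y_t\in[-1,1]$. Hence $v_t=y_t/(1+y_t\xi_t)$, and so $(1-\beta)|v_t|\le|y_t|\le1$.

Let $\nu$ have density $f/f(\xi)$ with respect to $\pi_\xi$. Then $D(\nu\|\pi_\xi)\le\mu-\ln f(\xi)$. The $t$-th marginal of $\nu$ has relative entropy

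$$\frac{1}{1+y_t\xi_t}\,\min_{a>0}E_{\pi_{\xi_t}}\Big[\phi\ln\frac{\phi}{a}-\phi+a\Big],\qquad\phi(u)=1+y_tu,$$

with respect to $\pi_{\xi_t}$. The integrand is nonnegative, and $\pi_{\xi_t}$ is at least $1-\beta$ times the uniform measure. So this expression is at least $\frac{1-\beta}{1+\beta}I(y_t)$.

The relative entropies of the marginals sum to at most $D(\nu\|\pi_\xi)$. Moreover $E\ln f(\xi^j)\ge0$, because this is the relative entropy of $(z^1,\dots,z^j)$ from uniform. Thus (i) holds. By (2.1), we also get $E|v^j|^2\le24\mu$.

For (ii), let $a_j=E\sum_tI(\alpha v^j_t)$ and $b_j=E\,D(P_j\|U)$. Then $E\,D(P_j\|\pi_{\alpha v^j})=b_j-a_j$. For $j<r$, swapping the two bits $z_t^{j+1}$ and $z_t^{j+2}$ preserves the joint law. The chain rule, this symmetry and the convexity of $I$ give

$$\begin{aligned}
b_j&=\sum_tE\,I\big(E[z_t^{j+1}\mid z^1,\dots,z^j,z^{j+1}_{<t}]\big)\\
&=\sum_tE\,I\big(E[z_t^{j+2}\mid z^1,\dots,z^j,z^{j+1}_{<t}]\big)\\
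&\le\sum_tE\,I\big(E[z_t^{j+2}\mid z^1,\dots,z^{j+1}]\big)=a_{j+1}.
\end{aligned}$$

Therefore $\sum_{j<r}(b_j-a_j)\le a_r\le24\alpha^2\mu$, and $P=P_j$ satisfies (ii) for some $j$. ∎

## 3 Proving Theorem 1.2

Throughout this section, $n/m$ is larger than a suitable absolute constant. The upper bound uses a rounded version of the fixed-share idea of [7].

**Lemma 3.1** *Let $\lambda=(n/m)^2$ and $b=\lfloor m/2\rfloor$. Under the hypotheses of Theorem 1.2,*

$$V_{\det}\le\sqrt{\frac\ell2\Big(\ln n+\frac{\ell}{b}\ln(2\lambda)\Big)}.$$

**Proof.** Run exponential weights in blocks of $b$ rounds, starting with all weights equal to $1$. After each block, rescale the weights to have sum $n/\lambda$, and round each one up to the nearest member of $\{1,\lambda,\lambda^2,\dots\}$. A weight $w$ becomes at most $1+\lambda w$, so the new sum is at most $2n$. Hence no share falls by more than a factor $2\lambda$. Lemma 2.1 gives

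$$\langle\gamma_i-\tau,\sigma\rangle\le\frac{\ln n+(\ell/b)\ln(2\lambda)}{\eta}+\frac{\eta\ell}{2},$$

and the best $\eta$ yields the stated bound.

It remains to count states. At the start of a block, the weights are $\lambda^{y_i}$ with integers $y_i\ge0$. Since $\lambda^y\ge\lambda y$, we have $\sum_iy_i\le2n/\lambda=2m^2/n$. There are at most $(e\lambda)^{2m^2/n}\le2^{m/2}$ such vectors $y$. The state consists of $y$ and the outcomes of the current block, which together with $\Gamma$ determine the current weights. ∎

**Lemma 3.2** *Let $b=24m$ and $k=\lfloor n/m\rfloor$. Under the hypotheses of Theorem 1.2, there are $\gamma_1,\dots,\gamma_n\in\{-1,1\}^b$ such that every $A\subseteq\{-1,1\}^b$ of uniform measure at least $2^{-m-1}$ satisfies*

$$\frac1n\sum_i\max_{u\in A}\langle\gamma_i,u\rangle\ge c_0\sqrt{b\ln k}-6\sqrt b .$$

**Proof.** A Hamming ball of radius less than $b/4$ has measure at most $e^{-b/8}=e^{-3m}$. Since $k\le2^m$, a greedy choice finds $k$ separated points in $A$. So it suffices to prove the inequality when $A$ consists of $k$ separated points.

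Choose the $\gamma_i$ uniformly and independently. For a fixed such $A$, the left side has mean at least $c_0\sqrt{b\ln k}$ by Lemma 2.2. Changing one of the $nb$ bits changes it by at most $2/n$. By the bounded differences inequality, the claimed bound fails with probability at most $e^{-18n}$. There are at most $2^{bk}\le2^{24n}<e^{18n}$ choices of $A$. ∎

**Proof of Theorem 1.2.** The upper bound is Lemma 3.1. For the lower bound, first take $\min\{n,\lceil e^{\ell/8}\rceil\}$ separated sequences of length $\ell$ as the advice, repeating some if necessary, and take $\sigma$ uniform. Every strategy has $E\langle\tau,\sigma\rangle=0$, so Lemma 2.2 gives $V_{\det}=\Omega(\sqrt{\ell\ln n})$. This settles the case $\ell<24m$.

Otherwise, repeat the advice of Lemma 3.2 in each of $\lfloor\ell/b\rfloor$ blocks. In any leftover rounds, let all advice and all outcomes be $1$, which cannot reduce the gap.

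Fix a deterministic strategy and its state at the start of a block. For uniform outcomes, the sum of $\tau_t\sigma_t$ over the block has mean $0$ and variance at most $b$. It is therefore at most $2\sqrt b$ with probability at least $3/4$. Hence there is a set $A$ of outcome blocks, of measure at least $2^{-m-1}$, on which this sum is at most $2\sqrt b$ and the final state is always the same.

Starting from the initial state, we obtain such sets $A_1,A_2,\dots$, one for each block. The outcomes can be chosen independently from these sets without changing the states between blocks. For each expert $i$, choose in every $A_j$ the element that agrees best with that expert. Averaging over $i$, we find a $\sigma$ with gap at least

$$\tfrac12\lfloor\ell/b\rfloor\big(c_0\sqrt{b\ln k}-8\sqrt b\big)=\Omega\Big(\ell\sqrt{\ln(n/m)/m}\Big).$$

The theorem is proved. ∎

## 4 Proving Theorem 1.1

We begin with the upper bound. The strategy runs exponential weights on a noisy copy of $\sigma$. It stores the copy by the channel simulation method of [1], and shared randomness is removed by Newman's argument [11].

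**Lemma 4.1** *As $m\to\infty$, uniformly in $n\ge2$ and $\ell\ge m$,*

$$V(n,\ell,m)\le(1+o(1))\,\rho^{-1}\sqrt{(\ell/2)\ln n}.$$

**Proof.** Suppose first that $\ell\le m^{3/2}$. Fix $\delta\in(0,1/2)$ and put $r=(1-2\delta)\rho$. Given $\sigma$, draw $\hat\sigma$ from $\pi_{r\sigma}$. Let $\hat\tau$ be the guesses of exponential weights run on $\hat\sigma$, and let $\bar\tau=E\hat\tau$. Since $\hat\sigma_t$ is independent of $\hat\tau_t$, Lemma 2.1 gives

$$r\,\langle\gamma_i-\bar\tau,\sigma\rangle=E\langle\gamma_i-\hat\tau,\hat\sigma\rangle\le\sqrt{2\ell\ln n}.$$

As $\delta$ is arbitrary, it suffices to find an $m$-bit strategy whose expected guesses are within $2/\ell$ of $\bar\tau_t$, for all $\sigma$ and $t$.

Divide the rounds into blocks of length $b=\lceil m^{3/4}\rceil$. For now, give the predictor a free tape that holds a list of independent uniform strings in $\{-1,1\}^b$ for each block. The predictor stores the current block exactly. When the block is complete, it draws $k$ from $\mathrm{Bin}(b,\frac{1-r}2)$ and finds the first string in the list at Hamming distance $k$ from the block. This string has exactly the law of the corresponding block of $\hat\sigma$. The predictor keeps only its index $J$.

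We have $b\rho^2\ge m^{1/4}$. So $|1-2k/b|\le(1-\delta)\rho$, except with probability $2\exp(-\delta^2m^{1/4}/2)$. In that case, by (2.2) and (1.2), each string is at distance $k$ with probability at least $2^{-(1-\delta)bm/\ell}/(b+1)$. Thus

$$J\le J_0:=\big\lceil\ell(b+1)2^{(1-\delta)bm/\ell}\big\rceil$$

holds in all blocks with probability $1-o(1/\ell)$. If $J>J_0$, the predictor stores the index $1$ instead.

To guess, the predictor computes $\hat\tau_t$ from the stored strings and a noisy copy of the current block, and averages over that noise. Its expected guess is $\bar\tau_t+o(1/\ell)$.

To remove the free tape, sample $\ell^4$ tapes independently. By Hoeffding's inequality and a union bound over the $\ell2^\ell$ pairs $(t,\sigma)$, some sample has the following property: averaging over it, instead of over all tapes, changes each expected guess by at most $1/\ell$. Build this sample into the strategy, and store the index of a random member. The number of bits used is at most

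$$(\ell/b)\log_2J_0+b+4\log_2\ell\le(1-\delta)m+O(m^{3/4}\ln m)\le m .$$

If $\ell>m^{3/2}$, divide the rounds into pieces whose lengths $\ell_j$ lie between $m^{3/2}/3$ and $m^{3/2}$, and restart on each piece. Since $I(x)\sim x^2/2$, piece $j$ contributes at most $(1+o(1))\frac{\ell_j}2\sqrt{(\log_2n)/m}$. The sum of these terms is the required bound. ∎

For the lower bound, we work under Assumption 1.2. Fix $\delta\in(0,1/10)$. All statements below hold once $n$ is large enough. Put

$$\theta=\frac1\rho\sqrt{\frac{2(1-4\delta)\ln n}{\ell}},\quad \epsilon=\ell^{-2},\quad K=n^{1-\delta},\quad W=\frac{\ell}{\ln n},\quad d=\Big\lfloor\frac{\delta^2\ln n}{8\ln W}\Big\rfloor .$$

Then $W\to\infty$, $d\to\infty$ and $d=o(\ln n)$. Since $\rho^2\ge m/\ell$, we also have

$$\theta^2\le\frac{2\ln n}{m}\le2W^{-c}. \tag{4.1}$$

The number of sets $S\subseteq\{1,\dots,\ell\}$ with $|S|\le d$ is at most $(e\ell/d)^d\le W^{2d}\le n^{\delta^2/4}$.

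Let $\mathcal X$ be the set of $x\in(\theta/\ell)\mathbb Z^\ell$ with $\|x\|_\infty\le2\theta$ and $|x|^2\le2(1-3\delta)\ln n$. For $x\in\mathcal X$, the functions

$$\chi_{x,S}(z)=\prod_{t\in S}\frac{z_t-x_t}{\sqrt{1-x_t^2}}$$

form an orthonormal basis for $\pi_x$. For $x\in\mathcal X$ and $|S|\le d$, define

$$\psi_{x,S}=p_x\,\chi_{x,S}\,\mathbf 1\{p_x\le K\}.$$

Let $\mathcal H$ be the convex hull of the functions $\pm n^{\delta^2/2}\psi_{x,S}$. It is symmetric and contains the constants $0$ and $1$. It depends on neither the advice nor the strategy.

The truncation at $K$ costs little. Since $\|x\|_\infty\to0$, Taylor's formula gives

$$E_{\pi_x}p_x^\delta=\prod_t\frac{(1+x_t)^{1+\delta}+(1-x_t)^{1+\delta}}2\le\exp\Big((1+o(1))\frac{\delta(1+\delta)}2|x|^2\Big).$$

By Markov's inequality, for $x\in\mathcal X$,

$$\pi_x(p_x>K)\le n^{\delta(1+\delta)(1-3\delta)-\delta(1-\delta)+o(1)}\le n^{-\delta^2}. \tag{4.2}$$

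The next lemma is the main step.

**Lemma 4.2** *Suppose that $g:\Omega\to[-1,1]$ satisfies $|E_U[g\psi_{x,S}]|\le n^{-\delta^2/2}$ for all $x\in\mathcal X$ and $|S|\le d$. Then $U(|T_\theta g|\ge\epsilon)\le\epsilon^22^{-m}$.*

**Proof.** Put $\alpha=\theta^{9/10}$, $\kappa=2\theta/\alpha$ and $g_1=T_\kappa g$. By (4.1), $\kappa\le W^{-c/21}$. We first show that $g_1$ is small under $\pi_{x/\kappa}$ for every $x\in\mathcal X$.

Write $g=\sum_S\hat g(S)\chi_{x,S}$, so that $\sum_S\hat g(S)^2\le1$. The hypothesis, (4.2) and the Cauchy–Schwarz inequality give $|\hat g(S)|\le2n^{-\delta^2/2}$ for $|S|\le d$. With $y=x/\kappa$, we have $\|y\|_\infty\le\alpha$ and

$$g_1(z)=g(\kappa z)=\sum_S\hat g(S)\,\kappa^{|S|}\prod_{t\in S}\frac{z_t-y_t}{\sqrt{1-x_t^2}}.$$

Under $\pi_y$, these products are orthogonal and have norm at most $1$. Hence $E_{\pi_y}g_1^2\le4n^{-3\delta^2/4}+\kappa^{2d}$. As $d\ln W\sim\delta^2(\ln n)/8$, it follows that

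$$E_{\pi_{x/\kappa}}|g_1|\le n^{-c_1},\qquad c_1=c\delta^2/200. \tag{4.3}$$

Now suppose that $A=\{|T_\theta g|\ge\epsilon\}$ has $U(A)>\epsilon^22^{-m}$. The density $f=\mathbf 1_A/U(A)$ is at most $e^\mu$, where $\mu=m\ln2+4\ln\ell\sim m\ln2$. Let $g_2=T_{1/2}|g_1|$, which takes values in $(0,1]$. We estimate $E_U[(T_\alpha f)\ln g_2]$ in two ways.

For $\sigma\in A$, we have

$$E_{\pi_{\alpha\sigma/2}}|g_1|\ge|g_1(\alpha\sigma/2)|=|g(\theta\sigma)|\ge\epsilon.$$

So Lemma 2.3 gives $E_{\pi_{\alpha\sigma}}\ln g_2\ge11\ln\epsilon$. Averaging over $\sigma\in A$, we get

$$E_U[(T_\alpha f)\ln g_2]\ge-22\ln\ell=-o(\ln n). \tag{4.4}$$

Next apply Lemma 2.4 with $r=\lfloor\alpha^{-1/2}\rfloor$, so that $\beta\to0$. By part (ii) and (4.1),

$$E\,D(P\|\pi_{\alpha v})=O(\theta^{9/4}m)=O(\theta^{1/4}\ln n)=o(\ln n).$$

Let $u=(1-\beta)^2E|v|^2/\ell$. Part (i), Jensen's inequality and (1.2) give $I(\sqrt u)\le(1+o(1))I(\rho)$. Since $I(\sqrt u)/u$ is increasing, $u\le(1+o(1))\rho^2$. Therefore

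$$E|\theta v|^2\le(1+o(1))\,2(1-4\delta)\ln n .$$

By Markov's inequality, the event $|\theta v|^2\le2(1-3\delta)\ln n$ has probability at least $\delta$.

On this event, round each coordinate of $v$ toward zero to a multiple of $1/\ell$, and call the result $\tilde v$. Then $x=\theta\tilde v$ lies in $\mathcal X$. Since $P$ has mean $\alpha v$,

$$D(P\|\pi_{\alpha\tilde v})=D(P\|\pi_{\alpha v})+D(\pi_{\alpha v}\|\pi_{\alpha\tilde v})\le D(P\|\pi_{\alpha v})+1.$$

Also $\alpha\tilde v/2=x/\kappa$, so $E_{\pi_{\alpha\tilde v}}g_2=E_{\pi_{x/\kappa}}|g_1|$. From (2.3) and (4.3) we obtain

$$E_P\ln g_2\le D(P\|\pi_{\alpha v})+1-c_1\ln n .$$

Off this event, we use $E_P\ln g_2\le0$. Averaging over $P$ gives

$$E_U[(T_\alpha f)\ln g_2]\le-\delta c_1\ln n+o(\ln n),$$

which contradicts (4.4). ∎

**Lemma 4.3** *For every density $f\le2^m/\epsilon$, there is an $h\in\mathcal H$ with $E_U|T_\theta f-h|\le2\epsilon$.*

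**Proof.** By the minimax theorem, it suffices to find, for each $g:\Omega\to[-1,1]$, an $h\in\mathcal H$ with $E_U[g(T_\theta f-h)]\le2\epsilon$. If $g$ satisfies the hypothesis of Lemma 4.2, take $h=0$. Then

$$E_U[g\,T_\theta f]=E_U[f\,T_\theta g]\le\epsilon+(2^m/\epsilon)\,\epsilon^22^{-m}=2\epsilon .$$

Otherwise, one of the functions $h=\pm n^{\delta^2/2}\psi_{x,S}$ has $E_U[gh]>1\ge E_U[g\,T_\theta f]$. ∎

We can now choose the advice. Write $E_\Gamma u=\frac1n\sum_iu(\gamma_i)$ and $e_t(z)=z_t$. Let

$$\mathcal G_t=\{h+h'e_t:\ h,h'\in2\mathcal H\}.$$

**Lemma 4.4** *There is a $\Gamma$ such that, for all $t$ and all $u\in\mathcal G_t$,*

$$|E_\Gamma u-E_Uu|\le\epsilon\qquad\text{and}\qquad\big|E_\Gamma|u|-E_U|u|\big|\le\epsilon .$$

**Proof.** Choose the $\gamma_i$ uniformly and independently, and let the $\zeta_i$ be independent random signs. Put

$$R=E\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\zeta_ih(\gamma_i)\Big|.$$

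The supremum is attained at an extreme point of $\mathcal H$. The number $k$ of functions $\psi_{x,S}$ is at most $(4\ell+1)^\ell2^\ell$, so $\ln k=n^{o(1)}$. Each of them satisfies $|\psi_{x,S}|\le2^dK$ and $E_U\psi_{x,S}^2\le K$. Bernstein's inequality gives

$$R=O\Big(n^{\delta^2/2}\Big(\sqrt{\frac{K\ln k}{n}}+\frac{2^dK\ln k}{n}\Big)\Big)\le n^{(\delta^2-\delta)/2+o(1)} .$$

The signs $\zeta_i\gamma_{i,t}$ are also uniform and independent of $\Gamma$. So the corresponding average for $\mathcal G_t$ is at most $4R$. By symmetrization and contraction, the suprema over $\mathcal G_t$ of the two deviations have expectation $O(R)$. Their sum over $t$ has expectation $O(\ell R)$, which is less than $\epsilon$ because $\ell=n^{o(1)}$. ∎

Fix this $\Gamma$, and fix any $m$-bit strategy. Let $Q$ be the joint law of the outcomes and the states when $\sigma$ is uniform, and let $Q_t(s)=Q(s_t=s)$. We discard states with $Q_t(s)=0$. Let $f_{t,s}$ be the conditional density of $\sigma$ given $s_t=s$, and put $F_{t,s}=T_\theta f_{t,s}$. Then

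$$F_{t,s}(z)=E_Q\Big[\prod_{j\le t}(1+\theta\sigma_jz_j)\ \Big|\ s_t=s\Big].$$

If $\sigma$ is instead drawn from $\pi_{\theta z}$, then $s_t=s$ with probability $Q_t(s)F_{t,s}(z)$.

For a family $u=(u_s)$ of functions indexed by the states at time $t$, put

$$\|u\|_U=\sum_sQ_t(s)E_U|u_s|,\qquad\|u\|_\Gamma=\sum_sQ_t(s)E_\Gamma|u_s|.$$

**Lemma 4.5** *There are functions $h_{t,s}\in\mathcal H$ such that $\|F_t-h_t\|_U\le3\epsilon$ and $\|F_t-h_t\|_\Gamma\le7t\epsilon$ for $0\le t\le\ell$.*

**Proof.** Take $h_{0,s}=F_{0,s}=1$. For $t\ge1$, note that $f_{t,s}\le1/Q_t(s)$. If $Q_t(s)\ge\epsilon2^{-m}$, take $h_{t,s}$ from Lemma 4.3. The other states have total probability at most $\epsilon$, and for them we take $h_{t,s}=0$. This proves the first inequality.

For a family $u$ at time $t-1$, define a family at time $t$ by

$$(A_tu)_s=E_Q\big[(1+\theta\sigma_te_t)\,u_{s_{t-1}}\ \big|\ s_t=s\big].$$

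Given $s_{t-1}$, the earlier outcomes are independent of $(\sigma_t,s_t)$ under $Q$. Hence $F_t=A_tF_{t-1}$. Since $\sigma_t$ is independent of $s_{t-1}$ and has mean $0$, we have, for every $z$,

$$E_Q|(A_tu)_{s_t}(z)|\le E_Q\big[(1+\theta\sigma_tz_t)\,|u_{s_{t-1}}(z)|\big]=E_Q|u_{s_{t-1}}(z)| .$$

So $A_t$ does not increase either norm. In particular,

$$\|A_th_{t-1}-h_t\|_U\le\|h_{t-1}-F_{t-1}\|_U+\|F_t-h_t\|_U\le6\epsilon. \tag{4.5}$$

Because $\mathcal H$ is convex and symmetric, every member of the family $A_th_{t-1}-h_t$ lies in $\mathcal G_t$. Lemma 4.4 and (4.5) therefore give $\|A_th_{t-1}-h_t\|_\Gamma\le7\epsilon$. Consequently,

$$\|F_t-h_t\|_\Gamma\le\|A_t(F_{t-1}-h_{t-1})\|_\Gamma+7\epsilon\le\|F_{t-1}-h_{t-1}\|_\Gamma+7\epsilon ,$$

and the second inequality follows by induction. ∎

**Proof of Theorem 1.1.** The upper bound is Lemma 4.1. For the lower bound, choose an expert $i$ uniformly and draw $\sigma$ from $\pi_{\theta\gamma_i}$. Then $E\langle\gamma_i,\sigma\rangle=\theta\ell$. Writing $\tau_t(s)$ for the guess made from state $s$, we have

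$$E[\tau_t\sigma_t]=\theta\sum_sQ_{t-1}(s)\,\tau_t(s)\,E_\Gamma[F_{t-1,s}\,e_t].$$

The function $F_{t-1,s}$ does not depend on $z_t$, so $E_U[F_{t-1,s}\,e_t]=0$. We compare $E_\Gamma$ with $E_U$ by passing through $h_{t-1,s}\,e_t\in\mathcal G_t$. Lemmas 4.4 and 4.5 give

$$|E[\tau_t\sigma_t]|\le\theta\big(7(t-1)\epsilon+\epsilon+3\epsilon\big)\le7\theta/\ell. \tag{4.6}$$

The same comparison, applied to $E_UF_{\ell,s}=1$, proves the claim in Remark (d):

$$\sum_s\big|\Pr(s_\ell=s)-Q_\ell(s)\big|\le(7\ell+4)\epsilon=O(1/\ell). \tag{4.7}$$

By (4.6), the expected gap is at least

$$\frac{\theta(\ell-7)}2=(1-o(1))\sqrt{1-4\delta}\;\frac1\rho\sqrt{\frac{\ell\ln n}2}.$$

Some fixed $\sigma$ therefore has at least this expected gap. Since the strategy and $\delta$ were arbitrary, the proof is complete. ∎
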